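# A short proof of the ten-pair bound for clique inequalities in four-index hub location models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Set packing; Conflict graph; Weakly cross-intersecting set pairs; Tournaments

**Abstract.** The routing rules of four-index hub location models define a conflict graph on the path variables that they do not force to zero. Landete and Peiró (2024) stated that, with at least five nodes, the largest number of different origin–destination pairs in a clique of this graph is ten. We observe that this is equivalent to a theorem of Király, Nagy, Pálvölgyi, and Visontai (2012) on set pairs, and we give a short, self-contained proof. It rests on one lemma about tournaments and a degree count in a smallest counterexample. It needs no computation and also covers variables with repeated indices.

## 1. Introduction

In a hub location problem, some nodes of a finite set $V$ are chosen as hubs, and the traffic of each ordered origin–destination (OD) pair is sent through one or two of them. Four-index models (Campbell, 1994) use a binary variable $x_{ijkm}$ to indicate that the traffic from $i$ to $j$ visits $k$ and then $m$. We consider the following routing rules:

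- (a) For each OD pair $(i,j)$, exactly one variable $x_{ijkm}$ equals 1.
- (b) If $x_{ijkm}=1$, then $k$ and $m$ are hubs.
- (c) If $x_{ijkm}=1$, then $k=i$ whenever $i$ is a hub, and $m=j$ whenever $j$ is a hub.

These rules force $x_{ijkm}=0$ when $i=m\ne k$ or $j=k\ne m$. We discard these variables, which are also the ones fixed to zero in Example 1 of Landete and Peiró (2024). The remaining variables are the nodes of the *conflict graph* $G$, and two of them are adjacent if the rules prevent them from both being 1. Conflicts caused only by side constraints, such as single allocation, are not part of $G$.

The variables of any clique of $G$ sum to at most 1. Such clique inequalities were studied by Marín, Cánovas, and Landete (2006) and by Corberán, Landete, Peiró, and Saldanha-da-Gama (2019). Landete and Peiró (2024) found cliques with ten different OD pairs, and their main result, Proposition 3, says that ten is the maximum for $|V|>4$. Their argument passes to an auxiliary integer program and extends a solution one variable at a time, along two branches with up to twelve indices.

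The same question has an earlier history in extremal set theory. Tuza (1987) studied what are now called weakly cross-intersecting set pairs, and Engel (1996) related them to packings of intervals in the Boolean lattice. Király et al. (2012) proved that such a family has at most ten members when all its sets have two elements (see the account in Dong and Mao 2026, Section 4.1). By Proposition 1 below, this is the same bound, so priority for it belongs to them.

### Our contribution

We give a direct proof of the bound. A single tournament lemma, applied first to one point and then to two points together, restricts the degrees in a family of eleven set pairs. Identifying points then leaves only eight or nine of them, and a point of least degree gives a contradiction. No cliques are enumerated. The only configuration to be examined is the equality case of the lemma, which has seven members.

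The extension argument of Landete and Peiró (2024) is brief, but as printed it does not reach every clique (see Example 1 below). We were unable to consult the text of Király et al. (2012), so we cannot compare the proofs line by line or exclude common steps. Two ingredients are standard. One is the tournament count behind the bound for set pairs with a singleton side, a bound that we recall from Tuza (1987). The other is bounding an interval packing by counting the sets of one size. Both are proved where they are used, and no external result is assumed.

Section 2 contains the proof, and Section 3 concludes.

## 2. The maximum number of OD pairs in a clique

**Definition 1.** A *set pair* $(A\mid B)$ consists of two disjoint sets, its *left set* $A$ and its *right set* $B$. It *crosses* $(A'\mid B')$ if $A\cap B'\neq\emptyset$ or $A'\cap B\neq\emptyset$. We write $(ab\mid cd)$ for $(\{a,b\}\mid\{c,d\})$.

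Crossing set pairs have different left sets and different right sets.

To a variable $x_{ijkm}$ of $G$ we assign the right set $B=\{k,m\}$ and the left set $A$ consisting of $i$ if $i\ne k$, and of $j$ if $j\ne m$. These sets are disjoint, since the variables for which they meet are exactly the discarded ones.

**Proposition 1.** *Two variables of $G$ with different OD pairs are adjacent if and only if their set pairs cross.*

**Proof.** Rules (b) and (c) allow a variable to equal 1 exactly when all nodes of $B$ are hubs and no node of $A$ is a hub. Crossing set pairs make contradictory demands. If $(A\mid B)$ and $(A'\mid B')$ do not cross, the hub set $B\cup B'$ allows both variables to equal 1, and every other OD pair can be routed through these hubs. □

The main task is therefore to refute the following assumption.

**Assumption 1.** $F$ is a family of eleven pairwise crossing set pairs, all of whose sets have two elements.

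Exchanging left and right in every member preserves this assumption. This is what "by symmetry" means below.

**Notation 1.** The elements that occur in $F$ are its *points*. A point $v$ lies in $a_v$ left sets and $b_v$ right sets, and its *degree* is $d_v=a_v+b_v$. A member *separates* $u$ and $w$ if it contains them on opposite sides, and $s_{uw}$ is the number of such members. For a set $S$ of one or two points, let

$$\alpha(S)=\sum_{(A\mid B)\in F:\ B\cap S=\emptyset}|A\cap S|,\qquad \beta(S)=\sum_{(A\mid B)\in F:\ A\cap S=\emptyset}|B\cap S|,$$

and let $\rho(S)$ be the number of members that *avoid* $S$, that is, contain no point of $S$. We omit the argument $S$ when it is clear. Each symbol $*$ denotes a point of $S$, not necessarily the same one each time.

**Lemma 1.** *Under Assumption 1, let $S$ consist of one or two points.*

*(i) If $\alpha+\beta+\rho\ge 11$ and $\max\{\alpha,\beta\}\ge4$, then $\alpha=\beta=4$ and $\rho=3$.*

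*(ii) If $\alpha=4$, $\rho=3$ and $S$ is not a left set, then the members whose right set misses $S$ are*

$$
\begin{gathered}
({*}1\mid 23),\quad({*}2\mid 34),\quad({*}3\mid 45),\quad({*}4\mid 1p),\\
(56\mid 12),\quad(35\mid 46),\quad(4p\mid 1q),
\end{gathered}\tag{1}
$$

*where $1,\dots,6$ name distinct points outside $S$ and $\{p,q\}=\{5,6\}$.*

**Proof.** (i) Consider the members $({*}x\mid B_x)$ with $x\notin S$ and $B_x\cap S=\emptyset$. They cannot cross each other in $S$. Hence their points $x$ are distinct, and we can choose a tournament on the set $X$ of these points in which $x\to y$ implies $y\in B_x$. Call $(x,y)$ *spare* if $y\in B_x$ but $x\to y$ is not an arc. The number of spares is $2|X|-\binom{|X|}{2}$, so $|X|\le5$.

A member $(A\mid B)$ that avoids $S$ is of one of two kinds.

- *$A$ meets $X$.* Write $A=\{x,y\}$ with $x\in X$ and no arc $x\to y$. Crossing $({*}x\mid B_x)$ requires $y\in B_x$, so $(x,y)$ is spare. There are thus at most as many members of this kind as spares.
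- *$A$ misses $X$.* Then $B$ contains every $x\in X$ of out-degree two, because $B_x\subseteq X$ for such an $x$.

Suppose that $S$ is a left set, say of $(S\mid cd)$. Crossing this member forces $X\subseteq\{c,d\}$, so $\alpha=|X|+2\le4$. If $\alpha=4$, it also rules out the second kind. There are then three spares, so $\rho\le3$.

Suppose that $S$ is not a left set, so that $\alpha=|X|$. If $\alpha=5$, there are no spares and all five out-degrees are two, so $\rho=0$. If $\alpha=4$, there are two spares and at least two points of out-degree two. At most one member is then of the second kind, so $\rho\le3$.

In both cases, $\alpha\ge4$ implies either $\alpha=5$ and $\rho=0$, or $\alpha=4$ and $\rho\le3$. By symmetry we may assume $\alpha\ge\beta$, and (i) follows.

(ii) Here both spares give members, and there is a member of the second kind. The out-degrees are therefore $2,2,1,1$. Name the points of out-degree two so that $1\to2$, let $3$ be the other out-neighbor of $1$, and let $4$ be the last point. The remaining arcs must be $2\to3$, $2\to4$, $4\to1$ and $3\to4$. Writing the spares as $(3,5)$ and $(4,p)$ gives the first row of (1).

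The member of the second kind has right set $\{1,2\}$. Its left set misses $X$ and must contain $5$ and $p$, so we may write it as $\{5,6\}=\{p,q\}$.

The member with left set $\{4,p\}$ crosses $({*}1\mid23)$ and $(56\mid12)$, so it is $(4p\mid1q)$. The member with left set $\{3,5\}$ crosses $(56\mid12)$, so its right set contains $6$. It also crosses $({*}4\mid16)$ if $p=6$, and $(45\mid16)$ if $p=5$. Either way, its right set contains $4$. □

We first apply Lemma 1 to a single point.

**Lemma 2.** *Under Assumption 1, $a_v\le3$ and $b_v\le3$ for every point $v$.*

**Proof.** For $S=\{v\}$ we have $\alpha=a_v$, $\beta=b_v$ and $\alpha+\beta+\rho=11$. If the claim fails, Lemma 1 shows that the members avoiding $v$ form the second row of (1). In that row, more pairs of left sets intersect than pairs of right sets: three against two if $p=5$, and two against one if $p=6$. Since $\beta=4$ as well, symmetry gives the opposite inequality, a contradiction. □

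Next we apply it to two points.

**Lemma 3.** *Under Assumption 1, if $\{u,w\}$ is a left or right set and $s_{uw}=1$, then $a_u+a_w\le4$ and $b_u+b_w\le4$.*

**Proof.** Let $S=\{u,w\}$ occur $e\in\{1,2\}$ times as a left or right set. Then

$$\alpha=a_u+a_w-1,\qquad \beta=b_u+b_w-1,\qquad \alpha+\beta+\rho=10+e.$$

If the claim fails, Lemma 1(i) gives $\alpha=\beta=4$, $\rho=3$ and $e=1$. By symmetry, assume that $S$ is the right set of a member $(cd\mid uw)$ and is not a left set. Then $F$ contains (1). Since $\beta=4$, two more members contribute to $\beta$. They cross $(cd\mid uw)$ and each other, so their right sets are $\{*,c\}$ and $\{*,d\}$.

The points $1$ and $4$ already lie in three right sets of (1), so $c,d\notin\{1,4\}$ by Lemma 2. As $(cd\mid uw)$ crosses the second row of (1), we get $\{c,d\}=\{2,6\}$ and $q=6$. The member with right set $\{*,6\}$ crosses $(35\mid46)$ and $(45\mid16)$, so it is $(14\mid{*}6)$. The member with right set $\{*,2\}$ crosses this one and $(56\mid12)$, so it is $(16\mid{*}2)$.

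Consecutive members of the list

$$({*}3\mid45),\quad(16\mid{*}2),\quad({*}1\mid23),\quad(14\mid{*}6)$$

can cross only in $S$. All four stars are therefore the same point, say $u$. With $(cd\mid uw)$, this puts $u$ in three right sets, so the member separating $u$ and $w$ has the form $(ux\mid wy)$. It must cross each of

$$(u1\mid23),\quad(u3\mid45),\quad(45\mid16)$$

through $x$ or $y$. But $x$ lies in at most one of these right sets, and $y\ne u$ lies in at most one of these left sets. This is a contradiction. □

We can now prove the main result.

**Proposition 2.** *For $|V|>4$, the maximum number of different OD pairs in a clique of $G$ is ten.*

**Proof.** For the lower bound, label five nodes by $\mathbb Z_5$ and take the variables $x_{i,\,i+t,\,i+2t,\,i+3t}$ with $i\in\mathbb Z_5$ and $t\in\{1,2\}$. Up to the order within pairs, this is the five-index example of Landete and Peiró (2024, Corollary 3). The ten left sets are distinct, and so are the ten right sets. For any two of the set pairs, $A\cup A'$ and $B\cup B'$ thus each contain at least three of the five nodes. These unions meet, so the set pairs cross.

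For the upper bound, suppose that a clique contains eleven variables with different OD pairs. Their set pairs cross by Proposition 1. Filling up each set to size two with new points gives a family satisfying Assumption 1. Among all such families, choose $F$ with the least number $N$ of points. Lemma 2 gives $22=\sum_v a_v\le3N$, so $N\ge8$.

*Every two points are separated.* If $s_{uw}=0$, replace $w$ by $u$ throughout. Each member keeps its two sides disjoint, and every crossing survives. If a set shrinks to one point, refill it with a remaining point that does not occur in that member. This contradicts the choice of $N$. Consequently, every point $w$ satisfies

$$2d_w=\sum_{z\ne w}s_{wz}\ge N-1\ge7.\tag{2}$$

*Some point has degree four.* Let $w$ have least degree. The degrees sum to $44$, so either $d_w=4$, or $d_w=5$ and $N=8$. In the second case, six members avoid $w$, and by symmetry $a_w=3$. Say that a set $T$ *fits* $(A\mid B)$ if $A\subseteq T$ and $B\cap T=\emptyset$. No set fits two crossing members. Of the $\binom73=35$ four-point sets containing $w$, six fit each member with $w$ on the left, and three fit each member avoiding $w$. This gives $3\cdot6+6\cdot3\le35$, which is false. Hence $d_w=4$, and $N\le9$ by (2).

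*No point has degree four.* Each member $(xy\mid cd)$ crosses the other ten, so

$$b_x+b_y+a_c+a_d\ge10.\tag{3}$$

The inequality is strict if $\{x,y\}$ is also a right set, since the member with that right set is counted twice. Call $z$ a *partner* of $w$ if $\{w,z\}$ is a left or right set.

- If $N=9$, then $s_{wz}=1$ for all $z\neq w$ by (2). By symmetry, two members have $w$ on the left. They cross, so we can write them as $(wx\mid zy)$ and $(wz\mid B)$. Lemma 3 gives $b_w+b_x\le4$ and $a_z\le4-a_w\le2$. Since $a_y\le3$, the first member violates (3).
- If $N=8$, then (2) allows only one point $z$ with $s_{wz}>1$. Any partner $z$ with $s_{wz}=1$ has $d_z\le4$ by Lemma 3. There is at most one such partner, since otherwise the degrees sum to at most $3\cdot4+5\cdot6<44$. Each partner accounts for at most two of the four sets containing $w$. So there is a partner $z$ with $s_{wz}=1$ for which $\{w,z\}$ is both a left set and a right set. By Lemmas 2 and 3, the member $(wz\mid cd)$ has $b_w+b_z+a_c+a_d\le10$. This violates the strict form of (3).

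Both cases are impossible, which proves the upper bound. □

All incompatibilities listed in Propositions 1 and 2 of Landete and Peiró (2024) follow from rules (a)–(c), and the five-node clique above uses only those of their Proposition 2. The result therefore also holds if the edges of $G$ are restricted to their lists.

### Illustrative example

The following example shows that the degree bounds of Lemma 2 still leave room for ten members.

**Example 1.** Take ten nodes $v_i,w_i$ with $i\in\mathbb Z_5$, and the set pairs

$$E_i=(v_{i-1}v_i\mid w_iv_{i+1}),\qquad W_i=(v_iw_i\mid v_{i+1}v_{i+2}).$$

The right set of $E_i$ meets the left sets of $E_{i+1}$, $E_{i+2}$, $W_i$ and $W_{i+1}$. The right set of $W_i$ meets the left sets of $W_{i+1}$, $W_{i+2}$, $E_{i+1}$, $E_{i+2}$ and $E_{i+3}$. This covers all 45 pairs of members, so the corresponding variables form a clique with ten OD pairs.

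No node lies in more than three of its right sets. In both lists reached in the proof of Proposition 3 of Landete and Peiró (2024), the node $j$ lies in the hub pairs of four variables. This clique is therefore not an instance of either list.

## 3. Conclusions

For $|V|>4$, a clique inequality derived from the conflict graph of rules (a)–(c) involves at most ten OD pairs, and ten is attained. The proof uses only the sets of nodes that each variable requires to be hubs and non-hubs. For this reason it treats repeated indices together with the other variables, and it also proves the set-pair theorem of Király et al. (2012).
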